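# Tight Approximation Ratios for All-to-All Mapping Schemas with Different-Sized Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *all-to-all (A2A) mapping schema* places copies of inputs on reducers of capacity $q$ so that every two inputs share a reducer. Its quality is measured by the communication cost or by the number of reducers. For inputs of different sizes, Afrati et al. approximated the communication cost within a factor of 4 when no input exceeds $q/2$. Bermond et al. approximated the number of reducers within $3+\sqrt5$. We show that, for each measure taken separately, the best ratio achievable in polynomial time is exactly $3/2$, unless P = NP. Our algorithms are deterministic and accept every feasible instance. We also give asymptotic approximation schemes. For every fixed $\varepsilon>0$, one achieves communication cost at most $(1+\varepsilon)c^*+s$, and another uses at most $\max\{(1+\varepsilon)r^*,\ r^*+\sqrt{2r^*}\}$ reducers. Here $c^*$ and $r^*$ are the two optima and $s$ is the total input size. Unless P = NP, neither additive term can be reduced by a constant factor independent of $\varepsilon$.

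## 1. Introduction

A MapReduce job [5] sends copies of its inputs to reducers. An output can be computed only at a reducer that holds all the inputs on which it depends.

**Communication Cost and Reducer Capacity.** Each reducer holds inputs of total size at most $q$. The *communication cost* is the total size of all copies sent. Afrati, Dolev, Korach, Sharma and Ullman [1] initiated the study of this cost for inputs of different sizes. Their basic algorithm packs the inputs into bins of size $q/2$ and gives each pair of bins a reducer. If no input exceeds $q/2$ and the total size is $s$, it has communication cost at most $4s^2/q$ and uses at most $8s^2/q^2$ reducers. The corresponding lower bounds are $s^2/q$ and $s^2/q^2$. When one input exceeds $q/2$, their bound on the communication cost has an additional term proportional to the number of inputs.

**Motivating Example.** Suppose that many documents must be compared pairwise, as in a similarity join. If each has size $q/3$, the bins of size $q/2$ lead to two documents per reducer. A Steiner triple system puts three on each reducer and halves the communication. If each document is slightly larger than $q/3$, however, two per reducer is optimal, and the cost is close to $3s^2/q$. So a ratio below 3 requires both a better algorithm and a better lower bound than $s^2/q$.

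**Problem Statement.** In the *A2A mapping schema problem* we are given $q$ and $m\ge2$ positive rational sizes, written in binary, any two of which sum to at most $q$. We must make every two inputs meet at a reducer. We write $c^*$ for the least communication cost and $r^*$ for the least number of reducers. The two measures are minimized separately.

**Outline of Paper and Our Contribution.** Table I summarizes the results.

- Section 2 gives definitions and lower bounds.
- Section 3 shows that any ratio below $3/2$ is NP-hard for either measure. It also gives lower bounds on the additive terms.
- Sections 4 and 5 handle instances that need boundedly many reducers. We assign all but a few tiny inputs at no more than the optimal cost, and then insert the missing inputs cheaply.
- Sections 6–8 handle instances with a large optimum, by rounding a linear program with an algebraic design.
- Section 9 combines the two cases and proves the main results, Theorems 9.1 and 9.2.

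| Measure | Earlier ratio | Ratio here (optimal unless P = NP) | Asymptotic guarantee here |
|---|---|---|---|
| Communication cost | $4$, for sizes at most $q/2$ [1] | $3/2$ | $(1+\varepsilon)c^*+s$ |
| Number of reducers | $3+\sqrt5$ [3] | $3/2$ | $\max\{(1+\varepsilon)r^*,\ r^*+\sqrt{2r^*}\}$ |

*Table I. Bounds for the A2A problem. The last two columns hold for all feasible instances.*

**Related Work.** The closest earlier papers are [1], which also proves NP-hardness, and that of Bermond et al. [3]. The latter studies the number of reducers under the name *bin packing with colocations*, and improves the ratio for complete graphs from 8 to $3+\sqrt5$. We know of no better ratios than those in Table I, and of no earlier approximation scheme.

With equal sizes, a schema is a covering design. Afrati and Ullman [2] used this structure in MapReduce, and Rödl's theorem [12] gives asymptotically optimal coverings for fixed block size. Hall, Kelly and Tian [9] and Hall, Horsley and Stinson [8] study all-to-all comparison when the data can be divided in arbitrary proportions.

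We use several existing ideas. The rounding of a vertex solution in Section 5 follows Lenstra, Shmoys and Tardos [11]. The construction in Section 6 is a variant of Wilson's block spreading [13] (see also [4]), adapted to blocks with several points in a group. It plays the role that the theorem of Haxell and Rödl [10] plays for fractional packings of dense graphs. The grouping of sizes in Section 7 is due to Fernandez de la Vega and Lueker [6].

## 2. Mapping Schemas and Lower Bounds

From now on we scale so that $q=1$. The inputs are $I=\{1,\dots,m\}$, with sizes $w_1\ge\dots\ge w_m$. We write $w(S)$ for the total size of a set $S$, so $s=w(I)$.

**Mapping Schema.** A *schema* is a list $R_1,\dots,R_r$ of subsets of $I$, called reducers, such that each *load* $w(R_j)$ is at most 1 and any two inputs lie in a common reducer. Empty reducers are allowed. The communication cost is $c=\sum_j w(R_j)$.

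The *pattern* of an input $i$ is $\{j:i\in R_j\}$. Any two patterns intersect. A *class* is the set of all inputs with a given pattern.

To treat both measures at once, let a reducer of load $x$ cost $\varphi(x)$, where either $\varphi(x)=x$ or $\varphi(x)=1$. We write $\mathrm{OPT}$ for the least total cost. If $s\le1$, a single reducer is optimal for both measures.

**Lemma 2.1 (Lower bounds).**

1. Every schema satisfies $r\ge c\ge s^2$.
2. If $s>1$, then every input has at least two copies, $r\ge3$, and $c\ge\max\{2s,\ 3s-3/2\}$.
3. For either measure, some optimal schema has at most $2\,\mathrm{OPT}+1$ reducers.

*Proof.* (1) This bound is from [1]. Every ordered pair of inputs, equal or not, lies in some reducer. Hence $r\ge c\ge\sum_jw(R_j)^2\ge s^2$.

(2) If an input has only one copy, its reducer contains all of $I$, which is impossible. So $c\ge2s$. With two reducers, both would contain $I$, so $r\ge3$.

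The patterns of size two intersect pairwise. Therefore they either share an element or lie inside a set of three elements. The inputs with exactly two copies have total size at most 1 in the first case and at most $3/2$ in the second. All other inputs have at least three copies, so $c\ge3s-3/2$.

(3) Merging two reducers of load at most $1/2$ increases neither measure. When no such merge is possible, $r\le2c+1$. $\square$

## 3. Intractability of Approximating a Mapping Schema

**Theorem 3.1 (Hardness of the ratio).** For each of the two measures and every $\gamma>0$, it is NP-hard to approximate the A2A problem within $3/2-\gamma$. In particular, it is NP-hard to distinguish $r^*\le4$ from $r^*\ge6$.

**Theorem 3.2 (Hardness of the additive terms).** Assume P $\ne$ NP. For every $\gamma\in(0,1)$ there is an $\varepsilon>0$ such that no polynomial-time algorithm guarantees either of the following, even when all sizes are at most $1/2$:

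1. communication cost at most $(1+\varepsilon)c^*+(1-\gamma)s$;
2. at most $(1+\varepsilon)r^*+(1-\gamma)\sqrt{2r^*}$ reducers.

Both proofs are in Appendix A.

## 4. Approximation Algorithms: Preliminary Results

Suppose that First Fit packs a set $S$ into $b$ bins of capacity $\kappa$. Any two of these bins have total load greater than $\kappa$. Hence

$$b\ge2\quad\Longrightarrow\quad w(S)>b\kappa/2, \tag{1}$$

and in all cases $b\le2w(S)/\kappa+1$.

Let $A$ and $B$ be possibly overlapping sets of inputs of size at most $1/2$. To *pair $A$ with $B$*, we pack each set into bins of capacity $1/2$ and open one reducer for each bin of $A$ together with each bin of $B$. This is the construction of [1]. It makes every input of $A$ meet every input of $B$, and for either measure it costs at most

$$(4w(A)+1)(4w(B)+1). \tag{2}$$

We need one external algorithm [6]. For every $\delta>0$, it packs a bin packing instance with optimum $B$ into at most $(1+\delta)B+O_\delta(1)$ bins, in time $f(\delta)$ times a fixed polynomial.

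Throughout, constants in $O(\cdot)$ are absolute. The symbols $O_\delta(1)$ and $f(\cdot)$ denote computable functions of the indicated parameter, and $\mathrm{poly}$ denotes a fixed polynomial in the length of the instance.

## 5. Algorithms for a Bounded Number of Reducers

In this section $s>1$, and $z\ge3$ is an integer such that $I$ has a schema with $z$ reducers. Let $c$ be the least communication cost of such a schema. Then $s\le c\le z$. Put

$$\eta=\frac1{z\,2^{z+4}},\qquad H=\frac{2z^2}{\eta}.$$

If $m\le H$, exhaustive search finds a schema with $z$ reducers and communication cost $c$. This meets the guarantees of Theorems 5.2 and 5.3 below, so in Sections 5.1–5.3 we assume $m>H$.

### 5.1 Assigning All but a Few Inputs

**Lemma 5.1.** In time $f(z)\cdot\mathrm{poly}$ we can find a set $E\subseteq I$, a schema $R_1,\dots,R_z$ for $J=I\setminus E$, and a nonempty set $G\subseteq J$ with the following properties, where $e=w(E)$.

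1. Every input of $J$ has at least two copies, and the communication cost is at most $c-2e$.
2. All inputs of $G$ have the same pattern, and $e\le w(G)\le\eta$.

*Proof.* Enumerate all families $\mathcal F$ of pairwise intersecting subsets of $\{1,\dots,z\}$, each subset having at least two elements. For each family, enumerate all assignments of patterns $P_1,\dots,P_H\in\mathcal F$ to the $H$ largest inputs.

For each choice, consider the linear program in variables $y_{iP}\ge0$, for $i>H$ and $P\in\mathcal F$, with constraints

$$\sum_Py_{iP}=1\quad(i>H),\qquad \sum_{i\le H:\,j\in P_i}w_i+\sum_{i>H}\sum_{P\ni j}w_iy_{iP}\le1\quad(1\le j\le z).$$

Its objective is to minimize the sum of the $z$ loads. By Lemma 2.1(2), some choice gives a program of value at most $c$. Take an optimal vertex of a program of least value.

This vertex has at most $(m-H)+z$ positive variables. So the set $E$ of inputs with two or more positive variables has at most $z$ members. Deleting $E$ leaves a schema for $J$ and lowers the objective by at least $2e$. This proves (1).

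Among the inputs $H/2+1,\dots,H$, at least $H/2^{z+1}\ge z$ have the same pattern. Let $G$ consist of $z$ of them. Each is at least as large as every input of $E$, and each has size at most $2s/H\le\eta/z$. This proves (2). $\square$

Call a list of subsets of $J$ a *repair* if their union is $J$ and each has total size at most $1-e$. Given a repair, we add $E$ to each of its sets and open a reducer for each result. Together with $R_1,\dots,R_z$, these reducers form a schema for $I$.

Every input of $J$ has size at most $1-e$. Indeed, an input of $G$ has size at most $\eta$, and every other input of $J$ shares a reducer with all of $G$. So First Fit with capacity $1-e$ can be applied to any subset of $J$.

### 5.2 The Communication Cost

**Theorem 5.2.** In time $f(z)\cdot\mathrm{poly}$ we can find a schema for $I$ with communication cost at most $\min\{3c/2,\ c+s+3\eta s\}$.

*Proof.* Use as a repair the First Fit packing of $J$ into bins of capacity $1-e$. If it has $b$ bins, the communication cost is at most

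$$(c-2e)+(s-e)+be=c+s+(b-3)e.$$

If $b\le3$, this is at most $c+s$, which is at most $3c/2$ by Lemma 2.1(2).

If $b\ge4$, then (1) gives $s>b(1-\eta)/2$. Since $\eta\le1/384$, we get $s>1.9$ and $b<3s$. The cost is therefore at most $c+s+3\eta s\le c+1.1s$. Finally, Lemma 2.1(2) gives $c\ge3s-3/2\ge2.2s$, so $1.1s\le c/2$. $\square$

### 5.3 The Number of Reducers

Here we try two kinds of repair. If both kinds are long, then the total size is large and almost all of it is replicated many times. This forces $z$ to be large.

**Theorem 5.3.** In time $f(z)\cdot\mathrm{poly}$ we can find a schema for $I$ with at most $z+t$ reducers, where $t\ge0$ is an integer with $t(t+1)/2\le z$.

*Proof.* The reducers containing $G$ have union $J$. If all of them have load at most $1-e$, we add $E$ to each and take $t=0$. Otherwise, fix a reducer $R\supseteq G$ with $w(R)>1-e$.

*First kind.* Take $R\setminus G$ together with the First Fit packing of $(J\setminus R)\cup G$ into bins of capacity $1-e$. This is a repair because $w(G)\ge e$.

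*Second kind.* Call a class $K$ *heavy* if $w(K)\ge2\eta$. Let $S_1,\dots,S_\rho$ be the reducers containing a heavy class $K$. Then $\rho\ge2$ and their union is $J$. One of them, say $S_1$, contains $G$. Consider the $\rho$ sets

$$S_1\setminus G,\qquad(S_2\setminus K)\cup G,\qquad S_3\setminus K,\ \dots,\ S_\rho\setminus K.$$

Their union is $J$, since the first two contain $S_1\supseteq K$. The first has size at most $1-w(G)$, and each of the others has size at most $1-\eta$. So they form a repair.

Let $t$ be the least length among these repairs, and use a repair of that length. If $t\le2$, then $t(t+1)/2\le3\le z$. Assume that $t\ge3$.

The packing in the first repair has at least $t-1\ge2$ bins. By (1),

$$w(J)>w(R)-w(G)+\frac{(t-1)(1-e)}2\ge\frac{(t+1)(1-\eta)}2-\eta.$$

The classes that are not heavy have total size at most $2^{z+1}\eta<1$. Hence a heavy class exists, and the second kind of repair shows that $t\le z$. The total size $W$ of the heavy classes therefore satisfies

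$$W>\frac{t+1}2-\eta\Big(\frac{t+1}2+1+2^{z+1}\Big)\ge\frac{t+1}2-2^{z+2}\eta=\frac{t+1}2-\frac1{4z}.$$

By the choice of $t$, every heavy class lies in at least $t$ of the $z$ reducers. Thus $z\ge tW>t(t+1)/2-1/4$. Both $z$ and $t(t+1)/2$ are integers, so $z\ge t(t+1)/2$. $\square$

### 5.4 Three Reducers

For $z=3$, Theorem 5.3 allows five reducers, which is too many for the ratio $3/2$.

**Theorem 5.4.** If $r^*=3$, a schema with at most four reducers can be found in polynomial time.

*Proof.* In an optimal schema, delete copies until every input has exactly two. The three classes $A,B,C$ partition $I$, and any two of them have total size at most 1. So each has size at least $s-1$.

If two classes have at most five inputs each, we find such a partition by enumeration. Otherwise, let $h$ be the least index such that two classes, say $A$ and $B$, each have at least six inputs among $1,\dots,h$. Then $C_0=C\cap\{1,\dots,h\}$ has at most five inputs. The algorithm tries all possibilities for $h$ and $C_0$. We analyze the correct one, and put $\theta=w_h$.

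Start with $D=C_0$, and add the inputs $h+1,h+2,\dots$ while $w(D)<s-1$. Because $w(C)\ge s-1$, this ends with

$$s-1\le w(D)\le w(C)+\theta.$$

Put $\kappa=1-w(D)$. Then $w(A),w(B)\le1-w(C)\le\kappa+\theta$. Each of $A$ and $B$ has six inputs of size at least $\theta$. Consequently $\kappa\ge5\theta$, and any one or two inputs of $A$, or of $B$, have total size at most $\kappa$.

Every input outside $D$ that is larger than $\theta$ belongs to $A\cup B$. So every input outside $D$ has size at most $\kappa$. Moreover,

$$w(I\setminus D)=(s-1)+\kappa\le w(A)+\kappa\le2\kappa+\theta.$$

Pack $I\setminus D$ by First Fit, in order of decreasing size, into bins of capacity $\kappa$. Suppose that an input of size $y$ opens a fourth bin. Then $3(\kappa-y)+y<2\kappa+\theta$, so $y>(\kappa-\theta)/2$. Since $\kappa\ge5\theta$, this gives $y>\theta$ and $3y>\kappa+\theta$.

Thus all inputs placed so far lie in $A\cup B$, with at most two in each class. There are then exactly four of them, one per bin, and two belong to $A$. These two fit together, so First Fit would not have opened a new bin for the later one. This is a contradiction.

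Hence three bins $B_1,B_2,B_3$ suffice. Since $w(I\setminus D)\le1$, the sets $I\setminus D$, $D\cup B_1$, $D\cup B_2$, $D\cup B_3$ form a schema. $\square$

## 6. Groups of Equal-Sized Inputs

The next lemma turns a list of block shapes that covers each pair of groups often enough into blocks that cover each pair of points.

**Lemma 6.1 (Block spreading).** Let $T\ge2$ and $k\ge2$ be integers, let $p\ge T$ be prime, and put $d=\binom T2$. Let $Q$ be a positive integer with $Q\equiv1\pmod{k!}$, and put $N'=p^dQ$. Suppose that $n^1,\dots,n^L\in\mathbb Z_{\ge0}^T$ each have coordinate sum at most $k$, and that

$$\sum_{\ell=1}^Ln^\ell_tn^\ell_{t'}\ge p\qquad\text{for all }t<t'.$$

Given $T$ disjoint groups of $N'$ points, we can explicitly construct $N'^2/p$ blocks for each $\ell$ such that:

1. each block for $\ell$ has at most $n^\ell_t$ points in group $t$, for every $t$;
2. any two points in different groups lie in a common block.

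*Proof.* Identify each group with $\mathbb F_p^d\times\mathbb Z_Q$. Index the $d$ coordinates by the two-element subsets $\pi$ of $\{1,\dots,T\}$. For each $\pi$, choose $\mu_{1,\pi},\dots,\mu_{T,\pi}\in\mathbb F_p$ so that the two values indexed by the members of $\pi$ are equal and no other two values are equal.

The *slots* of $n^\ell$ are the pairs $(t,a)$ with $0\le a<n^\ell_t$. Give them distinct numbers $\nu^\ell(t,a)\in\{0,\dots,k-1\}$. Give each slot an offset $g^\ell(t,a)\in\mathbb F_p^d$ as follows. For $\pi=\{t,t'\}$ with $t<t'$, set

$$g^\ell(t,a)_\pi=a+\sum_{j<\ell}n^j_tn^j_{t'},\qquad g^\ell(t',a')_\pi=-n^\ell_t\,a'.$$

All other coordinates are zero. As $\ell,a,a'$ vary, the difference $g^\ell(t,a)_\pi-g^\ell(t',a')_\pi$ runs through the integers from $0$ to $\sum_\ell n^\ell_tn^\ell_{t'}-1$, reduced modulo $p$. It therefore takes every value in $\mathbb F_p$.

For each $\ell$, we form one block for every choice of $x,y\in\mathbb F_p^d$ with $\sum_\pi y_\pi=0$ and of $\xi,\zeta\in\mathbb Z_Q$. For each slot $(t,a)$, the block contains the point

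$$\Big(\big(x_\pi+\mu_{t,\pi}y_\pi+g^\ell(t,a)_\pi\big)_\pi,\ \ \xi+\nu^\ell(t,a)\zeta\Big)$$

of group $t$. This gives $p^{2d-1}Q^2=N'^2/p$ blocks for each $\ell$, and (1) holds.

For (2), take a point $(v,j)$ in group $t$ and a point $(v',j')$ in group $t'>t$. Put $\pi=\{t,t'\}$. Choose $\ell,a,a'$ so that the difference of offsets above equals $v_\pi-v'_\pi$. We find a block that has the two points in the slots $(t,a)$ and $(t',a')$.

For each $\sigma\ne\pi$ we have $\mu_{t,\sigma}\ne\mu_{t',\sigma}$, so the two equations in coordinate $\sigma$ have a solution $x_\sigma,y_\sigma$. The zero-sum condition then fixes $y_\pi$. Choose $x_\pi$ to obtain $v_\pi$. Since $\mu_{t,\pi}=\mu_{t',\pi}$, the choice of offsets gives $v'_\pi$ as well.

Finally, $\nu^\ell(t,a)-\nu^\ell(t',a')$ is nonzero and has absolute value less than $k$. It is thus invertible modulo $Q$, and we can solve for $\xi$ and $\zeta$. $\square$

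## 7. An Approximation Algorithm for Inputs of Size at Most $q/2$

In Sections 7 and 8, fix either measure, and fix $\delta$ such that $1/\delta$ is an even integer at least 6.

**Theorem 7.1.** If all sizes are at most $1/2$, a schema of cost $(1+O(\delta))\mathrm{OPT}+O_\delta(1)$ can be found in time $f(\delta)\cdot\mathrm{poly}$.

If $s=O_\delta(1)$, we pair $I$ with itself and apply (2). So we may assume that $s$ is sufficiently large in terms of $\delta$. By Lemma 2.1(1), we can afford any additional cost of $O(\delta s^2)$.

### 7.1 Bundling the Small Inputs

Call an input *small* if its size is at most $\delta^2$, and *large* otherwise. Let $s_0$ be the total size of the small inputs.

If $s_0<1$, we set the small inputs aside. Otherwise, we pack them by First Fit into $M$ *bundles* of capacity $\delta$. All bundles but one have load greater than $\delta-\delta^2$, so

$$1\le s_0\le\delta M\le\frac{s_0}{1-\delta}+\delta\le\frac{s_0}{1-2\delta}. \tag{3}$$

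The *objects* are the large inputs and the bundles, with every bundle given size exactly $\delta$. Their sizes lie in $(\delta^2,1/2]$, and their total size lies between $s-1$ and $2s$.

A *fractional schema* gives nonnegative weights to sets of objects of total size at most 1. Any two distinct objects must lie together in sets of total weight at least 1. Its cost is the weighted sum of the costs of the sets.

**Lemma 7.2.** The objects have a fractional schema of cost at most $(1+O(\delta))\mathrm{OPT}$.

*Proof.* If there are no bundles, restrict an optimal schema to the large inputs. Otherwise, use Lemma 2.1(3) to take an optimal schema with $r\le3\,\mathrm{OPT}$ reducers.

For a reducer $R$, let $L_R$ be its set of large inputs, and let $\delta h_R$ be the total size of its small inputs. Then $h_R\le1/\delta\le M$. By (1), $L_R$ splits into three possibly empty parts of size at most $1/2$. We replace $R$ by the following weighted sets.

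- Spread weight 1 uniformly over all sets consisting of $L_R$ and $\lfloor h_R\rfloor$ bundles.
- For each of the three parts, spread weight $6\delta$ uniformly over all sets consisting of that part and $1/(2\delta)$ bundles.

All these sets have size at most 1, and their total cost is at most $\mathrm{OPT}+18\delta r$.

Two large inputs still meet with weight at least 1. A large input $i$ met every small input in the optimal schema. By (3), it now meets any given bundle with weight

$$\sum_{R\ni i}\frac{\lfloor h_R\rfloor+3}M\ge\frac{s_0}{\delta M}\ge1-2\delta.$$

For two bundles, note that

$$\lfloor h_R\rfloor(\lfloor h_R\rfloor-1)\ge h_R^2-3h_R\ge h_R^2-\frac3\delta,\qquad 18\delta\cdot\frac1{2\delta}\Big(\frac1{2\delta}-1\Big)\ge\frac3\delta,$$

where the last inequality uses $\delta\le1/6$. So the sets replacing $R$ contain two given bundles with weight at least $h_R^2/M^2$. Every ordered pair of small inputs lies in some reducer, so $\sum_R(\delta h_R)^2\ge s_0^2$. By (3), two bundles meet with total weight at least $(1-2\delta)^2$.

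Dividing all weights by $(1-2\delta)^2$ proves the lemma. $\square$

### 7.2 Grouping and Rounding

*Proof of Theorem 7.1.* The algorithm has four steps.

**Step 1: Group the objects.** The number $m'$ of objects satisfies $2(s-1)\le m'\le2s/\delta^2$. Put

$$T=\delta^{-3},\qquad N=\lfloor m'/(T+1)\rfloor.$$

Then $N\le2\delta s$, and $N$ tends to infinity with $s$.

Sort the objects by decreasing size. Cut off consecutive groups $\Gamma_0,\dots,\Gamma_T$ of $N$ objects each, leaving at most $T$ objects over. For $1\le t\le T$, let $u_t$ be the smallest size in $\Gamma_{t-1}$. Every object of $\Gamma_t$ has size at most $u_t$.

**Step 2: Solve a linear program.** A *configuration* is a vector $n\in\mathbb Z_{\ge0}^T$ with $u\cdot n\le1$. Its coordinate sum is at most $k=\delta^{-2}$. Solve

$$\lambda=\min\Big\{\sum_nx_n\,\varphi(u\cdot n)\ :\ x\ge0,\quad\sum_nx_n\,n_tn_{t'}\ge1\ \text{ for all }t<t'\Big\}.$$

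The numbers of variables and constraints are bounded in terms of $\delta$.

To bound $\lambda$, map each set $S$ in the fractional schema of Lemma 7.2 to the vector with $n_t=|S\cap\Gamma_{t-1}|$. This is a configuration whose cost is at most that of $S$. There are $N^2$ pairs of objects between any two groups, so dividing the weights by $N^2$ gives a feasible solution. Hence

$$N^2\lambda\le(1+O(\delta))\mathrm{OPT}. \tag{4}$$

**Step 3: Make different groups meet.** Put $d=\binom T2$, and let $p$ be the least prime with $p\ge\delta^{-5}$. An optimal vertex $x$ has at most $d$ positive entries, each at most 1. List each configuration $n$ exactly $\lceil px_n\rceil$ times. This list satisfies the hypothesis of Lemma 6.1, and its total cost is at most $p\lambda+d$.

Choose the least positive $Q\equiv1\pmod{k!}$ with $N'=p^dQ\ge N$. For large $s$,

$$N'\le N+p^dk!\le(1+\delta)N.$$

Pad each of $\Gamma_1,\dots,\Gamma_T$ to $N'$ points with dummies, and apply Lemma 6.1. Turn each block into a reducer by deleting the dummies and unpacking the bundles.

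A block for configuration $n$ has load at most $u\cdot n\le1$. The total cost is therefore at most

$$N'^2\Big(\lambda+\frac dp\Big)\le(1+O(\delta))\mathrm{OPT}+O(\delta s^2).$$

Here we used (4), $N\le2\delta s$, and $d/p\le1/\delta$.

**Step 4: Make the remaining pairs meet.** Let $X$ consist of the inputs in $\Gamma_0$, the inputs in the leftover objects, and the inputs set aside. For large $s$, we have $w(X)\le(N+T)/2+1=O(\delta s)$. Pair $X$ with $I$. By (2), this costs $O(\delta s^2)$.

For $1\le t\le T$, let $I_t$ be the set of inputs in the objects of $\Gamma_t$. Pair $I_t$ with itself. Since $w(I_t)\le N/2$, the total cost is at most

$$\sum_{t=1}^T(4w(I_t)+1)^2\le(2N+1)(4s+T)=O(\delta s^2).$$

Every two inputs now meet, including two in the same bundle. Since $s^2\le\mathrm{OPT}$, the total cost is $(1+O(\delta))\mathrm{OPT}$. Since $N\le m$, the running time is $f(\delta)\cdot\mathrm{poly}$. $\square$

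## 8. Approximation with an Input Larger than $q/2$

**Theorem 8.1.** The conclusion of Theorem 7.1 holds for every feasible instance.

*Proof.* Assume that $w_1>1/2$ and $m\ge3$, since the case $m=2$ is trivial. Put $\kappa=1-w_1$ and $J=I\setminus\{1\}$. Every input of $J$ has size at most $\kappa<1/2$. Let $B$ be the least number of bins of capacity $\kappa$ that hold $J$.

Apply Theorem 7.1 to $J$. Also pack $J$ into bins of capacity $\kappa$ using [6], and open a reducer for each bin together with input 1. The resulting schema costs at most

$$(1+O(\delta))(\mathrm{OPT}(J)+B)+O_\delta(1).$$

It remains to prove that $\mathrm{OPT}(J)+B\le(1+O(\delta))\mathrm{OPT}+O_\delta(1)$.

*Case $\kappa\ge\delta$.* We have $\mathrm{OPT}(J)\le\mathrm{OPT}$. Moreover,

$$B\le2s/\delta+1\le\delta s^2+\delta^{-3}+1\le\delta\,\mathrm{OPT}+O_\delta(1).$$

*Case $\kappa<\delta$.* Suppose that input 1 lies in $z_1$ reducers of an optimal schema. Then $z_1\ge B$. Each of these reducers costs at least $1-\delta$, so $z_1\le\mathrm{OPT}/(1-\delta)$.

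Delete input 1 from these reducers and merge them, $1/\delta$ at a time. This gives a schema for $J$, and so

$$\mathrm{OPT}(J)\le\mathrm{OPT}-(1-\delta)z_1+\delta z_1+1.$$

Adding $B\le z_1$ gives $\mathrm{OPT}(J)+B\le\mathrm{OPT}+2\delta z_1+1$, as required. $\square$

## 9. A Hybrid Algorithm for the A2A Problem

Fix a measure and a rational $\varepsilon>0$. If $s\le1$, return one reducer. Otherwise proceed as follows.

1. Run the algorithm of Theorem 8.1 with $\delta$ so small that its cost is at most $(1+\varepsilon/2)\mathrm{OPT}+C$. Here $C\ge1$ is an integer computable from $\varepsilon$.
2. Put $Z=\max\{3,\lceil4C/\varepsilon\rceil+1\}$. For $z=3,\dots,Z$, run the algorithms of Theorems 5.2 and 5.3. Discard any run that fails to produce a schema.
3. Run the algorithm of Theorem 5.4, and discard it likewise if it fails.
4. Return the cheapest schema found.

**Theorem 9.1 (Asymptotic approximation schemes).** For every rational $\varepsilon>0$ and every feasible A2A instance, each of the following can be computed deterministically in time $f(\varepsilon)\cdot\mathrm{poly}$:

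1. a schema with communication cost at most $(1+\varepsilon)c^*+s$;
2. a schema with at most $\max\{(1+\varepsilon)r^*,\ r^*+\sqrt{2r^*}\}$ reducers.

*Proof.* Assume $s>1$. If $\mathrm{OPT}\ge2C/\varepsilon$, Step 1 gives cost at most $(1+\varepsilon)\mathrm{OPT}$. Otherwise, by Lemma 2.1(3), some optimal schema has at most $Z$ reducers.

For the communication cost, Theorem 5.2 with $z=Z$ has $c=c^*$ and $\eta<1/Z<\varepsilon/4$. It gives cost at most $c^*+s+3\eta s\le(1+\varepsilon)c^*+s$.

For the number of reducers, Theorem 5.3 with $z=r^*$ gives at most $r^*+t$ reducers, where $t^2\le2r^*$. $\square$

**Theorem 9.2 (The optimal ratio).** For each of the two measures, there is a deterministic polynomial-time $3/2$-approximation algorithm for all feasible A2A instances. Unless P = NP, no smaller constant ratio is achievable in polynomial time.

*Proof.* Run the hybrid algorithm with $\varepsilon=1/2$. As above, we need only consider the case in which $s>1$ and some optimal schema has at most $Z$ reducers.

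For the communication cost, Theorem 5.2 with $z=Z$ gives at most $3c^*/2$.

For the number of reducers, Theorem 5.4 handles $r^*=3$. If $r^*\ge4$, Theorem 5.3 gives at most $r^*+t$ reducers with $t(t+1)/2\le r^*$. If $t\le2$, then $t\le r^*/2$. If $t\ge3$, then $2t\le t(t+1)/2\le r^*$, and again $t\le r^*/2$.

The lower bound is Theorem 3.1. $\square$

*Approximation factor.* In the original units, Lemma 2.1(1) gives $s\le\sqrt{qc^*}$. So both ratios in Theorem 9.1 tend to $1+\varepsilon$ as the optimum, measured in reducers or in multiples of $q$, grows. By Theorem 3.2, the leading constants of both additive terms are best possible unless P = NP.

## 10. Conclusion

Unless P = NP, the approximation threshold of the A2A problem is $3/2$ for both measures. The obstruction comes from instances with few reducers, since instances with a large optimum can be solved almost optimally.

Our algorithms are not practical, because the function $f$ grows very quickly. We leave open whether the dependence on $1/\varepsilon$ can be made polynomial, and what the best absolute ratios are when all sizes are at most $q/2$. We have not treated the X2Y problem of [1].

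## Appendix A. Proofs of Theorems 3.1 and 3.2

As in [1], we reduce from Partition [7]. The input consists of positive integers $a_1,\dots,a_n$ with sum $2A$, where $A$ is an integer and each $a_j\le A$. It is NP-complete to decide whether some of them sum to $A$.

An *$x$-copy* of the Partition instance is a set of $n$ inputs with sizes $xa_j/A$. Its total size is $2x$, and it has a subset of size exactly $x$ if and only if the answer is yes. The *room* left by a set $S$ is $1-w(S)$.

**Proof of Theorem 3.1.** *Communication cost.* We use the three-reducer reduction of [1] with a larger big input. Fix a rational $\delta\in(0,1/2)$. Take one input of size $1-\delta$ and a $\delta$-copy.

If the answer is yes, put the big input with each half of the copy, and put the whole copy on a third reducer. This costs $2+2\delta$. If the answer is no, the big input needs at least three reducers, so the cost is at least $3(1-\delta)$. The quotient tends to $3/2$ as $\delta\to0$.

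*Number of reducers.* We use the Partition instance twice, at different scales. Put $\alpha=1/12$ and $\beta=\alpha/(4A)$. Take an $\alpha$-copy, whose inputs we call *coarse*, and a $\beta$-copy, whose inputs we call *fine*. Add four inputs $g_0,g_1,g_2,g_3$ with respective sizes

$$\tfrac23-\beta,\qquad\tfrac13-\alpha-\beta,\qquad\tfrac13-\alpha,\qquad\tfrac13.$$

Any two inputs fit together. No reducer holds $g_0$ and two of $g_1,g_2,g_3$. The relevant rooms are:

| Set | $\{g_0,g_1\}$ | $\{g_0,g_2\}$ | $\{g_0,g_3\}$ | $\{g_1,g_2,g_3\}$ |
|---|---|---|---|---|
| Room | $\alpha+2\beta$ | $\alpha+\beta$ | $\beta$ | $2\alpha+\beta$ |

Suppose the answer is yes. Split the coarse inputs into equal halves $C_1,C_2$, and the fine inputs into equal halves $F_1,F_2$. The sets

$$K_0=\{g_0\}\cup F_1,\quad K_1=\{g_1\}\cup C_1\cup F_2,\quad K_2=\{g_2\}\cup C_2,\quad K_3=\{g_3\}$$

have sizes $\frac23,\frac13,\frac13,\frac13$. The four reducers $K_0\cup K_1$, $K_0\cup K_2$, $K_0\cup K_3$ and $K_1\cup K_2\cup K_3$ form a schema.

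Suppose the answer is no, and that there is a schema with at most five reducers. Choose reducers $R_i\supseteq\{g_0,g_i\}$ for $i=1,2,3$, and $R_4\supseteq\{g_1,g_2\}$. These four are distinct, and $g_0\notin R_4$.

Every coarse size is a multiple of $4\beta$, and so is $\alpha$. Thus a reducer containing $g_0$ and $g_3$ holds no coarse input. Likewise, each of $R_1$ and $R_2$ holds coarse inputs of total size at most $\alpha$. Since the answer is no, some coarse input lies in neither $R_1$ nor $R_2$. It must meet $g_0$ in a fifth reducer $R_5$, and then $g_3\notin R_5$.

It follows that $g_3$ lies only in $R_3$ and $R_4$. As $g_3$ must meet $g_1$ and $g_2$, we have $R_4\supseteq\{g_1,g_2,g_3\}$. The coarse and fine inputs have total size $2\alpha+2\beta$, and all of them must meet $g_3$. The available rooms are $\beta$ in $R_3$ and $2\alpha+\beta$ in $R_4$, so both are filled exactly.

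Hence $R_3$ holds fine inputs of total size exactly $\beta$. This contradicts the answer no, and so $r^*\ge6$. $\square$

**Proof of Theorem 3.2.** Fix an integer $k>6/\gamma$, and put $\delta=1/(4k)$ and $\varepsilon=1/k^2$. Take $k-2$ inputs of size $1/2$ and two of size $1/2-\delta$, and call these $k$ inputs large. Add a $\delta$-copy. Then $s=k/2$.

If the answer is yes, the inputs split into $k$ sets of size $1/2$. Giving each pair of sets a reducer shows that $r^*\le\binom k2$ and $c^*\le\binom k2$.

Suppose the answer is no. No reducer holds three large inputs, so we can choose a distinct reducer for each of the $\binom k2$ pairs of large inputs. Let $g$ be an input of size $1/2$. Among the chosen reducers containing $g$, two have room $\delta$ for the copy and the others have none. So $g$ meets some input of the copy in a reducer that was not chosen. That reducer contains no other input of size $1/2$. Therefore

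$$r^*\ge\binom k2+k-2.$$

Moreover, each input of size $1/2$ has at least $k$ copies, and the other two large inputs have at least $k-1$ copies each. Thus

$$c^*\ge\frac{k(k-2)}2+(k-1)(1-2\delta)>\binom k2+s-\frac32.$$

On a yes-instance, guarantee (1) would give communication cost less than $\binom k2+\frac12+s-3$. Guarantee (2) would give fewer than $\binom k2+\frac12+k-6$ reducers. Each value is below the corresponding bound for no-instances, so either guarantee would decide Partition. $\square$
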